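# Masking in Multicategory Composite Least Squares Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares classifiers are easy to compute, but with three or more classes they suffer from masking: a class may never be predicted, however well it is separated from the others. The composite least squares (CLS) classifier of Park, Liu, Liu and Scholl (2010) is indexed by a weight $\gamma\in[0,1]$, and Fisher consistency does not distinguish among its values. In this article, we determine exactly which weights rule out masking in linear learning. For $k$ equally likely classes with a common covariance matrix, every class is predicted, for all distinct class means in all dimensions, if and only if $1/2<\gamma\le\gamma_k$ or $\gamma=1$. Here $\gamma_3=1$ and $\gamma_k=(3k-8)/(4k-12)$ for $k\ge4$. Thus the set of safe weights is disconnected for five or more classes. We also show that $\gamma=(k+1)/(k+2)$ is the only weight for which tuning the ridge penalty approaches the Bayes error in every spherical normal model. For equally spaced classes on a line, this weight must be located to within $O(k^{-2})$, or else the accuracy tends to zero as $k$ grows.

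**Keywords:** Bayes Rule; Linear Discriminant Analysis; Masking; Multicategory Classification; Squared Loss; Voronoi Diagram

## 1 Introduction

Regression is one of the simplest tools for classification. One fits a linear function to the indicator of each class and predicts the class with the largest fitted value. With two classes, this is closely tied to linear discriminant analysis (LDA). With more classes it can break down. When three class means lie on a line, the middle class is never predicted, even if linear boundaries separate the classes almost perfectly. This is known as masking (Hastie et al., 2009, Section 4.2).

There are two main groups of remedies. One enlarges the function class, for example by adding polynomial terms. The other uses the regression as a first step and builds a discriminant rule from its output. Both give up the simple procedure of taking the largest of $k$ fitted linear functions.

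Park et al. (2010) proposed the multicategory composite least squares (CLS) classifier, which keeps this procedure and changes the loss. It gives weight $\gamma$ to the squared error of the true class and weight $1-\gamma$ to the other squared errors. The loss is Fisher consistent for every $\gamma$, and they suggested selecting $\gamma$ from $\{0,0.5,1\}$. Fisher consistency, however, concerns minimization over all functions. For linear learning, it leaves the following questions open:

- Can the weight $\gamma$ alone prevent masking, wherever the class means lie?
- If so, is a larger weight always safer?
- Is there a weight that recovers the Bayes rule for normal classes?

In this paper, we answer these questions for equally likely classes with a common covariance matrix. Every $\gamma\in(1/2,3/4]$ prevents masking, for any number of classes, and so does $\gamma=1$. For $k\ge5$, masking returns between these two ranges, and we find the exact threshold at which it does. We also obtain the exact threshold for the rescaled square loss of Demirkaya et al. (2020) and Hui and Belkin (2021). Finally, a single weight, $\gamma^*=(k+1)/(k+2)$, recovers the Bayes rule for spherical normal classes. In the textbook example of three aligned classes, each of $\gamma=0,0.5,1$ has error above $1/3$, while $\gamma=0.8$ gives the Bayes rule exactly.

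Section 2 describes the setting and earlier work. Section 3 characterizes the weights that prevent masking, and Section 4 studies Bayes optimality. Section 5 works out three examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background on Least Squares Classification

### 2.1 The Linear CLS Classifier

Let $X\in\mathbb R^d$ be the covariate and $Y\in\{1,\dots,k\}$ the label, with $k\ge3$. The composite squared loss is

$$V(f(x),y)=\gamma\,[k-1-f_y(x)]^2+(1-\gamma)\sum_{j\ne y}[1+f_j(x)]^2. \tag{1}$$

We take $f_j(x)=\beta_{j0}+\beta_j^Tx$ and, for $\lambda\ge0$, study the solution of

$$\min_f\; E[V(f(X),Y)]+\lambda\sum_{j=1}^k\|\beta_j\|^2\quad\text{subject to }\sum_{j=1}^kf_j\equiv0. \tag{2}$$

The prediction is $\arg\max_jf_j(x)$. As usual, the intercepts are unpenalized. The algorithm of Park et al. (2010) also penalizes them for computational convenience, and the two versions agree when $\lambda=0$.

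We say that class $j$ is **masked** if there is no $x\in\mathbb R^d$ with $f_j(x)>\max_{l\ne j}f_l(x)$. We use two assumptions.

**(A1)** $P(Y=j)=1/k$ for all $j$, $E\|X\|^2<\infty$, and the means $\mu_j=E(X\mid Y=j)$ are distinct.

**(A2)** $\mathrm{Cov}(X\mid Y=j)=\Sigma$ for all $j$, where $\Sigma$ is positive definite.

Unequal class probabilities reduce to equal ones if each observation is weighted by the inverse probability of its class, as the weighted CLS classifier allows. LDA masks no class under (A1) and (A2), so any masking is due to the loss. Since the intercepts are free, we assume throughout that $EX=0$, that is, $\sum_j\mu_j=0$.

### 2.2 Existing Results on Masking

For $\gamma=1/2$, problem (2) is equivalent to ridge regression on class indicators. Masking in indicator regression is discussed by Hastie et al. (2009) and analyzed by Zhang and Fu (2006). Hastie et al. (1994), Ye (2007) and Bing et al. (2024) relate the regression coefficients to LDA. In particular, Bing et al. recover the LDA directions exactly by a further matrix transformation. Agarwal et al. (2014) instead alternate least squares fits with a learned nonlinear link.

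In language modeling, masked classes are called unargmaxable. Demeter et al. (2020) observed that, in a model without intercepts, a class is masked when its coefficient vector is interior to the convex hull of the others. Grivas et al. (2022) gave an exact test that allows intercepts. These results examine given coefficients, whereas we ask what the loss guarantees about the coefficients.

### 2.3 Existing Weighted Squared Losses

The case $\gamma=0$ of (1) is the proximal support vector machine of Tang and Zhang (2006). The convex combination comes from the reinforced hinge loss of Liu and Yuan (2011), and was extended to other losses by Zhang and Liu (2013). Demirkaya et al. (2020) and Hui and Belkin (2021) upweight the true class without a sum-to-zero constraint, in order to ease optimization when there are many classes. To our knowledge, the effect of these weights on masking has not been determined.

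## 3 Masking for Multicategory CLS Classifiers

It is convenient to write

$$\theta=2\gamma-1,\qquad \nu=k(1-\gamma),\qquad t=\frac{\theta}{\theta+\nu}=\frac{2\gamma-1}{(k-1)-(k-2)\gamma}. \tag{3}$$

As $\gamma$ goes from 0 to 1, $t$ increases from $-1/(k-1)$ to 1, and it vanishes at $\gamma=1/2$. For $\gamma>1/2$ we put $\kappa=1/t\ge1$.

### 3.1 Form of the Classifier

Let $B=k^{-1}\sum_j\mu_j\mu_j^T$. For $\gamma<1$, define

$$S=B+\frac{(\theta+\nu)\Sigma+k\lambda I}{\nu},\qquad z=S^{-1/2}x,\qquad z_j=S^{-1/2}\mu_j. \tag{4}$$

We call $F_1,\dots,F_k$ *scores* for $f$ if $f_j-f_l=A(F_j-F_l)$ for all $j,l$ and some constant $A>0$. Scores determine the classifier.

**Theorem 1**—*Suppose (A1) and (A2) hold.*

*(i) If $\gamma<1$, the linear system*

$$s_j(1+t\|z_j\|^2)=1+t\,w^Tz_j\quad(j=1,\dots,k),\qquad w=\frac1k\sum_{l=1}^ks_lz_l, \tag{5}$$

*has a unique solution, and the solution of (2) has scores $s_j(1+z_j^Tz)$.*

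*(ii) If $\gamma=1$, the solution of (2) has scores $\mu_j^T(\Sigma+k\lambda I)^{-1}(x-\mu_j)$.*

**Remark 1**—For $\gamma=1/2$ all the $s_j$ equal 1. A class is then masked exactly when its mean is not a vertex of the convex hull of the means, which is the classical phenomenon.

**Remark 2**—If the set of means is symmetric about the origin, then $w=0$ and $s_j=1/(1+t\|z_j\|^2)$. Suppose also that $d=1$ and $\gamma>1/2$. Put $q=1/S$ for $\gamma<1$ and $q=0$ for $\gamma=1$. Clearing denominators shows that the class with mean $\mu$ scores at least as high at $x$ as the class with mean $\mu'$ if and only if

$$(\mu-\mu')\,[(\kappa-q\mu\mu')x-\mu-\mu']\ge0. \tag{6}$$

### 3.2 Weights That Prevent Masking

Define

$$\gamma_3=1,\qquad \gamma_k=\frac{3k-8}{4k-12}\quad(k\ge4).$$

Thus $\gamma_4=1$, $\gamma_5=7/8$, $\gamma_6=5/6$, and $\gamma_k$ decreases to $3/4$. The following theorem is our main result.

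**Theorem 2**—*Fix $k\ge3$ and $\lambda\ge0$.*

*(i) If $1/2<\gamma\le\gamma_k$ or $\gamma=1$, then no class is masked, for any $d$ and any distribution satisfying (A1) and (A2).*

*(ii) For every other $\gamma\in[0,1]$, there is a distribution with univariate normal classes, satisfying (A1) and (A2), for which a class is masked.*

The reason is geometric. For $1/2<\gamma<1$, put

$$u_j=2s_j-1,\qquad v_j=2s_jz_j-w. \tag{7}$$

Then the functions $u_j+v_j^Tz$ are scores, and multiplying the $j$th equation of (5) by $4\kappa s_j$ gives

$$\kappa u_j^2+\|v_j\|^2=\kappa+\|w\|^2\qquad\text{for all }j. \tag{8}$$

Hence the points $(\sqrt\kappa\,u_j,v_j)$ lie on one sphere, although (2) contains no norm constraint. The classifier selects the point making the smallest angle with $(1/\sqrt\kappa,z)$, so its regions come from a spherical Voronoi diagram. The correspondence between points on a sphere and Voronoi diagrams is classical (Brown, 1979). Here the normal equations produce the sphere.

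The inputs reach only the upper hemisphere. A class can therefore be masked only if its point lies on or below the equator and is hidden by other points. The main work is to show that this cannot happen when $\gamma\le\gamma_k$.

**Remark 3**—The masking that occurs for $\gamma_k<\gamma<1$ requires well separated classes. Let $\rho$ be the largest eigenvalue of $S^{-1}B$, and let $\kappa_k$ be the value of $\kappa$ at $\gamma_k$. Replacing $(z_j,t)$ by $(\sqrt{t\kappa_k}\,z_j,1/\kappa_k)$ leaves the $s_j$ unchanged. The proof of part (i) then shows that no class is masked if $\rho<\kappa/\kappa_k$.

**Remark 4**—For an i.i.d. training sample and fixed $\lambda$, the coefficients of the empirical version of (2) converge almost surely, and so does its minimizer. Strict inequalities between the $f_j$ persist under this convergence. In case (i), the fitted classifier therefore masks no class for all large sample sizes, almost surely.

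### 3.3 The Rescaled Square Loss

The same argument applies without the sum-to-zero constraint. For $a>0$ and $M>0$, the rescaled square loss of Hui and Belkin (2021) is, up to a constant factor,

$$a\,[f_y(x)-M]^2+\sum_{j\ne y}f_j(x)^2. \tag{9}$$

**Theorem 3**—*Fix $k\ge3$ and $\lambda\ge0$. In (2), use the loss (9) and drop the constraint. Then no class is masked, for any $d$ and any distribution satisfying (A1) and (A2), if and only if*

$$a>1\quad\text{and}\quad(k-4)\,a\le3k-4.$$

In particular, the weights that are safe for every $k$ are exactly $1<a\le3$.

## 4 Choice of the Weight

The absence of masking guarantees each class a region, but does not put the region in the right place. We now identify the weight that does. Let

$$\gamma^*=\frac{k+1}{k+2},$$

which by (3) is the unique weight with $t=1/2$.

**Theorem 4**—*(i) Suppose only that (A1) holds. For every $\lambda>0$, the solution of (2) satisfies*

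$$f_1(t\mu_1)=f_2(t\mu_2)=\dots=f_k(t\mu_k). \tag{10}$$

*Moreover, with $\gamma-\theta/k>0$, as $\lambda\to\infty$,*

$$\lambda[f_j(x)-f_l(x)]\to(\gamma-\theta/k)\,[\mu_j^T(x-t\mu_j)-\mu_l^T(x-t\mu_l)]. \tag{11}$$

*(ii) Consider the models $X\mid Y=j\sim N(\mu_j,\sigma^2I_d)$ satisfying (A1). The infimum over $\lambda$ of the misclassification rate equals the Bayes error in every such model if and only if $\gamma=\gamma^*$.*

**Remark 5**—Identity (10) explains the value $\gamma^*$. The LDA functions $\mu_j^T\Sigma^{-1}(x-\mu_j/2)$ take a common value at the midpoints $\mu_j/2$. The CLS functions take a common value at the points $t\mu_j$.

**Remark 6**—Part (i) applies to the class-balanced empirical distribution of any training set with distinct class means. At $\gamma^*$ the limit is the nearest centroid rule. If the data are first sphered by the pooled covariance matrix, the limit is sample LDA with equal priors.

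**Remark 7**—We have $\gamma^*\le\gamma_k$ exactly when $k\le5$. For six or more classes, no weight has both the property in Theorem 2(i) and the property in Theorem 4(ii). By Remark 3, sufficient regularization removes any masking at $\gamma^*$.

With many classes, even a small departure from $\gamma^*$ can be costly. Let $\Phi$ be the standard normal distribution function.

**Theorem 5**—*Suppose the classes are equally likely and $X\mid Y=j\sim N(j-(k+1)/2,\sigma^2)$. Let $\mathrm{Acc}(\gamma)$ be the supremum over $\lambda\ge0$ of the probability of correct classification. For $\gamma\ne\gamma^*$,*

$$\mathrm{Acc}(\gamma)\le(1+\sigma)\left(\frac6k+\frac{64}{k^2|\gamma-\gamma^*|}\right). \tag{12}$$

*Conversely, let $\sigma$ be fixed, $k\to\infty$ and $k^2|\gamma-\gamma^*|\to0$. Then $\mathrm{Acc}(\gamma)$ converges to $2\Phi(1/(2\sigma))-1$, the limit of the Bayes accuracy.*

Thus tuning $\gamma$ over any fixed finite grid gives accuracy $O(1/k)$ in this model, even when the Bayes accuracy is close to 1.

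## 5 Examples

All quantities in this section are population values computed from Theorem 1.

**Example 1** Consider three normal classes with means $-\mu,0,\mu$ and common covariance $\Sigma$, and let $\lambda=0$. Put $\Delta^2=\mu^T\Sigma^{-1}\mu$. For $\gamma<1$, the vector $S^{-1}\mu$ is a positive multiple of $\Sigma^{-1}\mu$. Hence, for every $\gamma$, the middle class is predicted exactly when

$$|\mu^T\Sigma^{-1}x|<t\Delta^2.$$

The Bayes rule has $1/2$ in place of $t$. With $t_+=\max(t,0)$, the misclassification rate is $\frac23[\Phi(-t_+\Delta)+\Phi(-(1-t_+)\Delta)]$. Table 1 gives its values for $\Delta=4$.

**Table 1.** Misclassification rates for Example 1. The Bayes error is 0.030.

| $\gamma$ | $\le0.5$ | 0.6 | 0.7 | 0.8 | 0.9 | 1.0 |
|---|---|---|---|---|---|---|
| $t_+$ | 0 | 1/7 | 4/13 | 1/2 | 8/11 | 1 |
| Error | 0.333 | 0.189 | 0.075 | 0.030 | 0.093 | 0.333 |

**Example 2** Consider seven classes with means $-3,-2,\dots,3$ and standard deviation $0.25$. Take $\lambda=0$ and $\gamma=0.95$, which exceeds $\gamma_7=13/16$. Then $\kappa=25/18$ and $q=112/473$, so $\kappa<6q$.

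By (6), the class with mean 3 can beat the class with mean 2 only when $x<0$. It can beat the class with mean 0 only when $x>0$. It is therefore masked, and so is the class with mean $-3$. In contrast to classical masking, it is the outermost classes that disappear.

**Example 3** Consider spherical normal classes centered at the vertices of a regular polygon, as in the first two simulations of Park et al. (2010). By symmetry, the functions $\mu_j^Tx$ are scores, so every $\gamma$ and $\lambda$ give the Bayes rule. The differences among weights in those simulations are thus finite-sample effects, and such designs cannot reveal the behavior described here.

## 6 Summary and Discussion

We have characterized the weights for which the linear CLS classifier never masks a class, and have done the same for the rescaled square loss. A moderate upweighting of the true class suffices for any number of classes and any dimension. We have also shown that $\gamma^*=(k+1)/(k+2)$ is the only weight that recovers the Bayes rule in all spherical normal models. These results suggest adding $3/4$ and $\gamma^*$ to the candidate values of $\gamma$, and including large values of $\lambda$ when tuning.

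Theorems 1–3 rely on a common covariance matrix, and we have not studied how $\gamma$ affects estimation variance. It would be useful to know how much covariance heterogeneity Theorem 2 tolerates, and which weight is best when the dimension is comparable to the sample size.

## Appendix

A bar denotes an average over the classes, so that, for example, $\overline{rz}=k^{-1}\sum_jr_jz_j$.

### Preliminaries

Assume (A1). Write $g_j(x)=[1+f_j(x)]/k=c_j+b_j^Tx$ and $m_j=g_j(\mu_j)$. The constraint becomes $\sum_jc_j=1$ and $\sum_jb_j=0$. The loss becomes $k^2[\gamma(1-g_y)^2+(1-\gamma)\sum_{j\ne y}g_j^2]$. Since $EX=0$, the objective in (2), divided by $k$, equals

$$\sum_{j=1}^k\left\{\gamma-2\gamma m_j+\theta m_j^2+\nu c_j^2+b_j^T(H_j+k\lambda I)b_j\right\}, \tag{13}$$

where $H_j=\theta\,\mathrm{Cov}(X\mid Y=j)+\nu\,\mathrm{Cov}(X)$.

In (1), each $f_j$ receives a positive weight on at least one class. The objective is therefore strictly convex if (A2) holds or $\lambda>0$. By the Lagrange conditions, its minimizer satisfies

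$$\nu c_j+\theta m_j=\tau, \tag{14}$$

$$(H_j+k\lambda I)b_j=(\gamma-\theta m_j)\mu_j+\zeta, \tag{15}$$

for a scalar $\tau$ and a vector $\zeta$ that do not depend on $j$.

We also need an elementary bound. Suppose $p_1,\dots,p_k$ have mean zero, and $m<k$ of them have average $\eta$. The others then have average $-m\eta/(k-m)$. Applying Jensen's inequality to the two groups gives

$$\overline{p^2}\ge\frac{m\eta^2}{k-m}. \tag{16}$$

Under (A2) and for $\gamma<1$, the matrix $S-B$ is positive definite. Hence

$$\bar z=0,\qquad \overline{(e^Tz)^2}<1\ \text{ for every unit vector }e,\qquad \|z_j\|^2<k-1, \tag{17}$$

where the last property follows from the first two and (16) with $m=1$. In particular, $1+t\|z_j\|^2>0$ for every $\gamma<1$.

### Proof of Theorem 1

(i) Here $H_j+k\lambda I=\nu S$. Put $r_j=(\gamma-\theta m_j)/\nu$. Equations (14) and (15), together with the constraints, give

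$$c_j=r_j-\bar r+1/k,\qquad S^{1/2}b_j=r_jz_j-\overline{rz}.$$

So the functions $r_j(1+z_j^Tz)$ are scores. Substituting $m_j=c_j+b_j^T\mu_j$ into $\nu r_j+\theta m_j=\gamma$ yields

$$(Lr)_j:=r_j+t\left(r_j\|z_j\|^2-z_j^T\overline{rz}\right)=A,\qquad A=A_0+t\bar r,\qquad A_0=\frac{\gamma-\theta/k}{\theta+\nu}. \tag{18}$$

Note that $\gamma-\theta/k=[(k-2)\gamma+1]/k>0$, so $A_0>0$. In particular, $r\ne0$.

The quadratic form of the symmetric matrix $L$ is

$$Q(r)=k^{-1}r^TLr=\overline{r^2}+t\left(\overline{r^2\|z\|^2}-\|\overline{rz}\|^2\right).$$

For $0\le t<1$ we have $Q(r)\ge\overline{r^2}$. For $t<0$ we have $Q(r)\ge\overline{r^2(1+t\|z\|^2)}$. In both cases, $Q(r)>0$ and $Q(r)>t\bar r^2$ for every nonzero $r$.

Thus $L$ is invertible. System (5) reads $Ls=(1,\dots,1)^T$, so it has a unique solution, and $r=As$. By (18), $Q(r)=A\bar r$, so $A_0\bar r=Q(r)-t\bar r^2>0$. Hence $\bar r>0$ and $A=Q(r)/\bar r>0$.

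(ii) Here $\theta=1$ and $\nu=0$, so $m_j=\tau$ by (14). Summing (15) over $j$ gives $\zeta=0$. With $G=(\Sigma+k\lambda I)^{-1}$, we obtain

$$g_j(x)=\tau+(1-\tau)\mu_j^TG(x-\mu_j).$$

The constraint $\sum_jg_j=1$ gives $(1-\tau)(k+\sum_j\mu_j^TG\mu_j)=k-1$. Hence $1-\tau>0$. ∎

### Proof of Theorem 2

Put

$$\alpha=\frac{k-2}{2},\qquad\kappa_k=\alpha+1-\frac1\alpha.$$

For $\gamma>1/2$ we have $\kappa-1=k(1-\gamma)/(2\gamma-1)$, while $\kappa_k-1=k(k-4)/[2(k-2)]$. For $k\ge5$, it follows that $\gamma\le\gamma_k$ if and only if $\kappa\ge\kappa_k$.

**Part (i).** If $\gamma=1$, Theorem 1(ii) shows that the rule minimizes $(x/2-\mu_j)^TG(x/2-\mu_j)$. Class $j$ is then the unique winner at $x=2\mu_j$.

Now let $1/2<\gamma<1$ and $\gamma\le\gamma_k$. Then $\kappa>\max(1,\alpha)$, because $\alpha\le1$ for $k\le4$ and $\kappa_k>\alpha$ for $k\ge5$. From (7) and $\bar z=0$ we get $\bar v=w$ and the first identity below. The second follows by averaging (8):

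$$\overline{uz}=2w,\qquad \overline{\|v-w\|^2}=\kappa\,(1-\overline{u^2}). \tag{19}$$

*Step 1. The points on the sphere are distinct.* By (19), $\overline{u^2}\le1$. The Cauchy–Schwarz inequality and (17) then give $2e^Tw<1$ for every unit vector $e$. So $\|w\|<1/2$, and

$$|w^Tz_j|<\tfrac12\sqrt{k-1}\le\max(1,\alpha)<\kappa.$$

By (5), $s_j>0$, that is, $u_j>-1$. Since $z_j=(v_j+w)/(1+u_j)$ and the $z_j$ are distinct, the pairs $(u_j,v_j)$ are distinct.

*Step 2. A masked class is hidden by another class.* Suppose class 1 is masked. If $u_1>0$, the score of class $j$ at $z=v_1/(\kappa u_1)$ is

$$\frac{\kappa u_1u_j+v_1^Tv_j}{\kappa u_1}.$$

By (8) and Step 1, this is uniquely maximized at $j=1$, a contradiction. Hence $-1<u_1\le0$, and (8) gives $\|v_1\|>\|w\|$.

Let $e=v_1/\|v_1\|$. Class 1 does not win at large positive multiples of $e$. So some other class, say class 2, has $e^Tv_2\ge\|v_1\|$. By (8), this implies $|u_2|\le|u_1|$, and thus $u_2\le-u_1$. Define

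$$p_j=e^Tz_j,\qquad \eta=\frac{p_1+p_2}{2},\qquad \epsilon=-\frac{u_1+u_2}{2}\in[0,1),$$

$$C=\|v_1\|+e^Tw,\qquad D=\|v_1\|-e^Tw.$$

Both $C$ and $D$ are positive, and $CD\ge\|v_1\|^2-\|w\|^2=\kappa(1-u_1^2)$. For $j=1,2$ we have $(1+u_j)p_j=e^T(v_j+w)\ge C$. Therefore

$$\eta\ge\frac C2\left(\frac1{1+u_1}+\frac1{1+u_2}\right).$$

Since $u_2\le-u_1$, the right side is at least $C/(1-u_1^2)\ge\kappa/D$. By convexity, it is also at least $C/(1-\epsilon)$. Finally, (16) with $m=2$ and (17) give $\eta^2<\alpha$. We have shown that

$$0<\eta<\sqrt\alpha,\qquad D\ge\kappa/\eta,\qquad C\le(1-\epsilon)\eta. \tag{20}$$

*Step 3. An upper bound on $\overline{u^2}$.* The numbers $e^T(v_j-w)$ have mean zero, and the first two are at least $D$. By (16) and (19), $\kappa(1-\overline{u^2})\ge D^2/\alpha$. Using (20),

$$\overline{u^2}\le1-\frac{\kappa}{\alpha\eta^2}. \tag{21}$$

This forces $\kappa\le\alpha\eta^2<\alpha^2$. For $k\le4$ we have $\alpha\le1<\kappa$, so we have reached a contradiction. From now on, let $k\ge5$.

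*Step 4. A lower bound on $\overline{u^2}$.* Put $\tilde p_j=p_j-\eta$ for $j=1,2$ and $\tilde p_j=p_j$ otherwise. Then

$$\overline{\tilde p^2}=\overline{p^2}-\frac{2\eta^2}{k}<1-\frac{\eta^2}{\alpha+1}.$$

By (19), $-\overline{up}=-2e^Tw=D-C$. Hence, by (20),

$$-\overline{u\tilde p}=D-C-\frac{2\epsilon\eta}{k}\ge\frac\kappa\eta-\eta+\left(1-\frac2k\right)\epsilon\eta\ge\frac{\kappa-\eta^2}{\eta}>0.$$

The Cauchy–Schwarz inequality and (21) now give

$$(\kappa-\eta^2)^2\le\left(1-\frac{\eta^2}{\alpha+1}\right)\left(\eta^2-\frac\kappa\alpha\right). \tag{22}$$

Since $\kappa\ge\kappa_k>\alpha>\eta^2$, inequality (22) remains true with $\kappa_k$ in place of $\kappa$. Put $\delta=\alpha-\eta^2>0$ and $h=1-1/\alpha\in(0,1)$. Then $\kappa_k-\alpha=h$ and $\alpha-\kappa_k/\alpha=(\alpha+1)h^2$. The inequality becomes

$$(h+\delta)^2\le(1+\delta)\left(h^2-\frac{\delta}{\alpha+1}\right).$$

The left side exceeds $h^2+2h\delta$, and the right side is less than $h^2+h^2\delta$. This contradiction proves part (i).

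**Part (ii).** First let $\gamma\le1/2$, so that $t\le0$. Take equally spaced means, symmetric about 0. By Remark 2, the scores are $(1+z_jz)/(1+tz_j^2)$. The denominators are positive and the numerators sum to $k$, so the largest score $F$ at any $z$ is positive.

Suppose an interior class $j$ were the unique winner at $z$. Then

$$1+z_{j\pm1}z<F\,(1+tz_{j\pm1}^2).$$

Averaging these two inequalities and using $t\le0$ gives $1+z_jz<F(1+tz_j^2)$, a contradiction. So all interior classes are masked.

Now let $k\ge5$ and $\gamma_k<\gamma<1$, so that $1<\kappa<\kappa_k$. Consider first the degenerate configuration

$$z_1=z_2=\sqrt\alpha,\qquad z_3=\dots=z_k=-1/\sqrt\alpha, \tag{23}$$

which has mean 0 and mean square 1. With $N=\kappa-1+\alpha+1/\alpha$, substitution shows that the solution of (5) is

$$s_1=s_2=\frac{\kappa-1+1/\alpha}{N},\qquad s_3=\dots=s_k=\frac{\kappa-1+\alpha}{N},\qquad w=\frac{1-\alpha}{\sqrt\alpha\,N}.$$

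All the $s_j$ are positive, and $s_1<1/2$ is equivalent to $\kappa<\kappa_k$.

For $t>0$, the matrix $L$ in (18) is positive definite for every configuration. So the solution of (5) is continuous in the $z_j$. We may therefore choose distinct $z_j$ near (23), with mean 0 and mean square $\rho<1$, such that

$$z_1,z_2>0>z_3,\qquad 0<s_1,s_2<1/2,\qquad s_3>0.$$

Then $u_1,u_2<0$ and $v_1,v_2>v_3$. As in Step 1, the pairs $(u_1,v_1)$ and $(u_2,v_2)$ are distinct. By (8), $v_1\ne v_2$, and we label the two classes so that $v_3<v_1<v_2$.

Write $v_1=\omega v_2+(1-\omega)v_3$ with $0<\omega<1$. The function

$$\psi(v)=-\left[(\kappa+w^2-v^2)/\kappa\right]^{1/2}$$

is strictly convex. By (8), $u_1=\psi(v_1)$ and $u_j\ge\psi(v_j)$ for all $j$. Hence $u_1<\omega u_2+(1-\omega)u_3$, and for every $z$,

$$u_1+v_1z<\omega(u_2+v_2z)+(1-\omega)(u_3+v_3z).$$

So class 1 is masked.

It remains to realize these $z_j$ by a distribution. Take normal classes with variance 1 and means $\mu_j=Rz_j$, where $R>0$ and $R^2=(\theta+\nu+k\lambda)/[\nu(1-\rho)]$. Then (4) gives $S=R^2\rho+R^2(1-\rho)=R^2$, as required. ∎

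### Proof of Theorem 3

Put $g_j=f_j/M$ and $\gamma=a/(1+a)\in(0,1)$. After rescaling $\lambda$, the problem is to minimize (13) without constraints. Thus (14) and (15) hold with $\tau=\gamma$ and $\zeta=0$.

In the notation of the proof of Theorem 1, we get $c_j=r_j$, $S^{1/2}b_j=r_jz_j$ and $(\theta+\nu)r_j(1+t\|z_j\|^2)=\gamma$. The scores are therefore $s_j(1+z_j^Tz)$ with

$$s_j=\frac1{1+t\|z_j\|^2}>0.$$

If $a\le1$, then $t\le0$, and the first example in the proof of Theorem 2(ii) shows masking.

Let $a>1$, so that $\kappa=1+k/(a-1)$. Define $u_j$ and $v_j$ by (7) with $w$ replaced by 0. Then (8) holds with $w=0$, and the pairs $(u_j,v_j)$ are distinct with $u_j>-1$. Step 2 above does not use (19), so it applies, with $C=D$. If a class is masked, (20) gives

$$\kappa\le D\eta=C\eta\le\eta^2<\alpha.$$

Conversely, if $\kappa<\alpha$, then $s_1=s_2=\kappa/(\kappa+\alpha)<1/2$ at the configuration (23). The same perturbation produces a masked class. Thus masking is impossible exactly when $\kappa\ge\alpha$, which is equivalent to $(k-4)a\le3k-4$. ∎

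### Proof of Theorem 4

(i) Equation (14) states that $(\theta+\nu)\,g_j(t\mu_j)=\tau$, which proves (10).

Comparing the solution of (2) with $f\equiv0$ shows that $\lambda\sum_j\|\beta_j\|^2$ is bounded. So $b_j\to0$ as $\lambda\to\infty$. By (10) and $\sum_jc_j=1$, it follows that $c_j\to1/k$ and $m_j\to1/k$. Summing (15) over $j$, and using $\sum_jb_j=0$ and $\sum_j\mu_j=0$, gives $\zeta\to0$. Then (15) yields

$$\lambda\beta_j=k\lambda b_j\to(\gamma-\theta/k)\mu_j.$$

By (10), $f_j(x)-f_l(x)=\beta_j^T(x-t\mu_j)-\beta_l^T(x-t\mu_l)$, and (11) follows.

(ii) If $\gamma=\gamma^*$, then $t=1/2$. By (11), the predicted label converges to that of the nearest mean at every $x$ outside finitely many hyperplanes. This is the Bayes rule, so the misclassification rate converges to the Bayes error by dominated convergence.

For the converse, take $d=2$ and $\mu_k=0$, and place the other $k-1$ means equally spaced on the unit circle. Let $\gamma<1$. These $k-1$ means are eigenvectors of $S$ with a common eigenvalue $1/q$. System (5) is solved by $w=0$, $s_k=1$ and $s_j=1/(1+tq)>0$ for $j<k$.

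Consequently, $\mu_j^Tx-t$ for $j<k$, together with 0 for class $k$, are scores. The same holds for $\gamma=1$ by Theorem 1(ii). The rule therefore does not depend on $\lambda$, and the region of class $k$ is

$$\{x:\max_{j<k}\mu_j^Tx<t\}.$$

Unless $t=1/2$, this differs from the Bayes region on a set of positive measure. The Bayes label is unique almost everywhere, so the error exceeds the Bayes error by a positive amount that does not depend on $\lambda$. ∎

### Proof of Theorem 5

The scores are distinct affine functions, so ties have probability zero. If $\gamma\le1/2$, all interior classes are masked by the proof of Theorem 2(ii), and the accuracy is at most $2/k$.

Let $\gamma>1/2$ and $\gamma\ne\gamma^*$, and fix $\lambda$. Put

$$\delta=\kappa-2=\frac{(k+2)(\gamma^*-\gamma)}{2\gamma-1},\qquad\text{so that}\qquad|\delta|\ge k|\gamma-\gamma^*|. \tag{24}$$

For real $\xi$, let $n(\xi)$ be the number of classes $j$ that are predicted at $\mu_j+\xi$. The accuracy is $E[n(\xi)]/k$, where $\xi\sim N(0,\sigma^2)$.

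Suppose an interior class with mean $\mu$ is predicted at $x=\mu+\xi$. Applying (6) with $\mu'=\mu\pm1$ gives

$$|(\kappa-q\mu^2)x-2\mu|\le1+q\mu x.$$

The expression inside the absolute value equals $(\delta-q\mu^2)x+2\xi$. Since $q<1/B=12/(k^2-1)$ and $|\mu|\le(k-3)/2$, we have $q\mu^2\le3$ and $q|\mu|\le1$. Thus

$$|(\delta-q\mu^2)x|\le K:=4+3|\xi|.$$

If $|\mu|\ge2|\xi|$, then $|x|\ge|\mu|/2$, and so $|\mu(\delta-q\mu^2)|\le2K$.

Let $Z$ be the set of real zeros of the polynomial $\mu(\delta-q\mu^2)$, which has at most three elements. We claim that

$$|\mu(\delta-q\mu^2)|\ge\tfrac34|\delta|\,\mathrm{dist}(\mu,Z).$$

This is immediate if $\delta<0$ or $q=0$. Otherwise, put $\mu_0=\sqrt{\delta/q}$. For $|\mu|\le\mu_0/2$, we have $\delta-q\mu^2\ge3\delta/4$. For $|\mu|\ge\mu_0/2$, the left side equals $q|\mu|(|\mu|+\mu_0)\,\big||\mu|-\mu_0\big|$, and $q|\mu|(|\mu|+\mu_0)\ge3\delta/4$. This proves the claim.

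Hence every such mean lies within $8K/(3|\delta|)$ of $Z$. The means have unit spacing, so there are at most $3+16K/|\delta|$ of them. There are also at most $4|\xi|+1$ means with $|\mu|<2|\xi|$, and two extreme classes. Altogether,

$$n(\xi)\le6+4|\xi|+\frac{64+48|\xi|}{|\delta|}.$$

Taking expectations, and using $E|\xi|\le\sigma$ and (24), proves (12).

Finally, suppose $k^2|\gamma-\gamma^*|\to0$. Then $k\delta\to0$ by (24). As $\lambda\to\infty$, (11) shows that the cut point between the means $\mu$ and $\mu+1$ converges to $(2\mu+1)/\kappa$. This differs from the Bayes cut point $\mu+1/2$ by at most $k|\delta|/(2\kappa)$, which tends to zero. The class densities are bounded uniformly in $k$, so $\mathrm{Acc}(\gamma)$ differs from the Bayes accuracy by $o(1)$. The Bayes accuracy converges to $2\Phi(1/(2\sigma))-1$. ∎
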